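# A Short Convergence Proof for Randomized Coordinate Descent and Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence guarantees of Szlendak, Gasanov and Richtárik (2023) for unbiased Randomized Coordinate Descent (RCD), and hence for Randomized Progressive Training (RPT). The proof measures smoothness in the norm defined by the sampling probabilities. Applying smoothness once at the current iterate gives the nonconvex rate. Applying it once at a minimizer gives both the convex and the strongly convex rate. No second-moment bound, spectral estimate for the sketch, or general theorem on stochastic gradient descent is needed. In the convex case, the argument doubles the admissible stepsize, divides the iteration bound by four, and covers the last iterate. We also recover the bound on the total cost of RPT.

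## 1 Introduction

Progressive Training (Karras et al., 2018) saves computation by training a small part of a network first and adding layers later. Szlendak et al. (2023) replaced its fixed schedule with a random choice among nested sets of coordinate blocks. The resulting method, RPT, is a special case of sketched gradient descent (SkGD), the unbiased form of RCD studied by Safaryan et al. (2021).

Their main result, stated as their Theorems 1–3, is that one constant $L_{\mathbf P}$ controls the convergence of SkGD for strongly convex, convex and nonconvex objectives, under any sampling. We prove all three statements from one short lemma. All numbering and comments concerning their paper refer to the arXiv version of June 2023.

### 1.1 Existing literature

The original proof uses three lemmas and a general theorem of Gorbunov et al. (2020). It is the only proof of all three bounds with the constant $L_{\mathbf P}$ that we know of, and Appendix A compares it with ours.

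Several short arguments give neighboring results. Richtárik and Takáč (2013) prove linear convergence of function values for arbitrary samplings. They assume an expected separable overapproximation, a notion studied systematically by Qu and Richtárik (2016). Li et al. (2023, Theorem 1) prove the nonconvex rate under a condition which, for a scalar stepsize, reads $\gamma\,\mathbb E[\mathbf{CLC}]\preceq\mathbf I$. This condition is less restrictive than ours, but a further step is needed to relate it to $L_{\mathbf P}$. The line-search bounds of Omiya et al. (2026) use the same expectation and, in the convex case, the radius of a sublevel set. Gruntkowska et al. (2025) prove stationarity guarantees for a non-Euclidean variant of RPT.

The ingredients of our proof are classical. Our auxiliary point is a weighted version of the one in the textbook proof of cocoercivity (Nesterov, 2004, Theorem 2.1.5). Cocoercivity is a standard tool for stochastic gradient methods; see, for example, Needell et al. (2013). Combettes and Pesquet (2015) use probability-weighted norms to compare random block updates with full updates. Weighted moment identities for diagonal sketches appear in Maranjyan et al. (2024). Our contribution is to combine these ideas so that the intermediate estimates become unnecessary.

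### 1.2 Contributions and organization

- In Section 2 we state the one-step lemma and the three convergence theorems. Theorems 1 and 3 match the original statements, and Theorem 2 is stronger. The complete proofs are in Appendices B.1–B.4.
- In Sections 3 and 4 we specialize to RPT and recover its cost bound. The argument also shows that the optimal probabilities are given by a semidefinite program.
- In Appendix C we show that the stepsize range of the lemma cannot be enlarged.

### 1.3 Assumptions

We write $\|h\|_{\mathbf M}^2=h^\top\mathbf Mh$. The notation $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. The first assumption is always in force.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $\mathbf L$-smooth for a symmetric matrix $\mathbf L\succeq0$. That is, for all $z,h\in\mathbb R^d$,
$$
f(z+h)\le f(z)+\langle\nabla f(z),h\rangle+\tfrac12\|h\|_{\mathbf L}^2 .
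$$

Each theorem adds one of the following.

**Assumption 2.** For some $\mu>0$ and all $z,h\in\mathbb R^d$,
$$
f(z+h)\ge f(z)+\langle\nabla f(z),h\rangle+\tfrac\mu2\|h\|^2 .
$$

**Assumption 3.** The function $f$ is convex and attains its minimum at a point $x^*$.

**Assumption 4.** There is a real number $f^*$ with $f\ge f^*$.

Assumption 2 makes $f$ convex and coercive, so it implies Assumption 3.

## 2 Short Analysis of Randomized Coordinate Descent

### 2.1 SkGD

Let $S$ be any random subset of $\{1,\dots,d\}$ such that $p_j=\operatorname{Prob}(j\in S)>0$ for every $j$. Its probability matrix and its sketch are
$$
\mathbf P=\operatorname{Diag}(p_1,\dots,p_d),\qquad
\mathbf C=\operatorname{Diag}\left(\frac{\mathbf 1_{\{1\in S\}}}{p_1},\dots,\frac{\mathbf 1_{\{d\in S\}}}{p_d}\right).
$$
Starting from a fixed $x^0$, SkGD performs the updates
$$
x^{t+1}=x^t-\gamma\,\mathbf C^t\nabla f(x^t),
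$$
where the $\mathbf C^t$ are independent copies of $\mathbf C$. Each iterate takes finitely many values, so all expectations below are finite. Reading off the diagonal entries gives
$$
\mathbb E[\mathbf C]=\mathbf I,\qquad \mathbb E[\mathbf C^2]=\mathbf P^{-1},\qquad \mathbf{CPC}=\mathbf C. \tag{1}
$$

### 2.2 Key inequality: $\gamma\mathbf L\preceq\mathbf P$

The constant of Szlendak et al. is
$$
L_{\mathbf P}=\lambda_{\max}\big(\mathbf P^{-1/2}\mathbf L\mathbf P^{-1/2}\big).
$$
Equivalently, it is the smallest $\ell$ such that $\mathbf L\preceq\ell\,\mathbf P$. For $\gamma>0$, the condition $\gamma\le1/L_{\mathbf P}$ (with $1/0=\infty$) therefore says that $\gamma\mathbf L\preceq\mathbf P$. Under this condition, Assumption 1 gives
$$
f(z+h)\le f(z)+\langle\nabla f(z),h\rangle+\frac1{2\gamma}\|h\|_{\mathbf P}^2
\qquad\text{for all }z,h. \tag{2}
$$
The convergence proofs use $\mathbf L$ only through (2).

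### 2.3 Convergence results

**Lemma 1.** *Let $0<\gamma\le1/L_{\mathbf P}$. Fix $x\in\mathbb R^d$, and put $g=\nabla f(x)$ and $x^+=x-\gamma\mathbf Cg$. For every realization of $\mathbf C$,*
$$
f(x)-f(x^+)\ \ge\ \frac\gamma2\,g^\top\mathbf Cg\ \ge\ 0. \tag{3}
$$
*Under Assumption 3, we also have*
$$
\|x-x^*\|^2-\mathbb E\|x^+-x^*\|^2\ \ge\ 2\gamma\big(f(x)-f(x^*)\big). \tag{4}
$$

Iterating (4) gives the linear rate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/L_{\mathbf P}$. For every $t\ge0$,*
$$
\mathbb E\|x^t-x^*\|^2\le(1-\gamma\mu)^t\,\|x^0-x^*\|^2 .
$$

Summing (4) gives the convex rate.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $0<\gamma\le1/L_{\mathbf P}$. For $T\ge0$, put $\bar x^T=\frac1{T+1}\sum_{t=0}^Tx^t$. Then*
$$
\mathbb E\big[f(\bar x^T)-f(x^*)\big]\le\frac{\|x^0-x^*\|^2}{2\gamma(T+1)},
$$
*and the same bound holds with $x^T$ in place of $\bar x^T$. For $\gamma=1/L_{\mathbf P}$, the bound is at most $\varepsilon$ once $T+1\ge L_{\mathbf P}\|x^0-x^*\|^2/(2\varepsilon)$.*

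The original Theorem 2 requires $\gamma\le1/(2L_{\mathbf P})$ and has twice this right-hand side, so it follows from the statement above.

Summing (3) gives the nonconvex rate.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $0<\gamma\le1/L_{\mathbf P}$. Put $\delta^0=f(x^0)-f^*$, and let $\hat x^T$ have the smallest gradient norm among $x^0,\dots,x^T$. Then*
$$
\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\delta^0}{\gamma(T+1)} .
$$
*For $\gamma=1/L_{\mathbf P}$, the bound is at most $\varepsilon$ once $T+1\ge2L_{\mathbf P}\delta^0/\varepsilon$.*

## 3 Randomized Progressive Training (RPT)

### 3.1 Problem formulation

Split the coordinates into blocks, so that $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_B}$. As in Szlendak et al., the cost analysis takes $\mathbf L$ to be positive definite. Put $L=\lambda_{\max}(\mathbf L)$, and let $L_i>0$ be the largest eigenvalue of the $i$th diagonal block of $\mathbf L$. For $w\in\mathbb R^B$, write
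$$
\mathbf D(w)=\operatorname{Diag}(w_1\mathbf I_{d_1},\dots,w_B\mathbf I_{d_B}).
$$

### 3.2 RPT

Fix block probabilities $q\in(0,1]^B$ with $\max_iq_i=1$. At each iteration, RPT draws a fresh uniform variable $U\in(0,1]$ and takes an SkGD step on the blocks with $q_i\ge U$.

To match this with the original description, sort the probabilities as $q_{(1)}\ge\dots\ge q_{(B)}$ and put $q_{(B+1)}=0$. Exactly the first $k$ blocks in this order are updated with probability $q_{(k)}-q_{(k+1)}$. This is the PT-sketch of Szlendak et al., with the permutation absorbed into $q$.

The probability matrix is $\mathbf P=\mathbf D(q)$, and Theorems 1–3 apply.

## 4 Analysis of RPT

### 4.1 Cost model

We use the cost model of Szlendak et al. Updating block $i$ costs $c_i>0$, where $\sum_ic_i=1$. One iteration has expected cost $\sum_ic_iq_i$, and the iteration bounds in all three regimes are proportional to $L_{\mathbf P}$. The quantity to minimize is thus
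$$
c(\mathbf P)=L_{\mathbf P}\sum_{i=1}^Bc_iq_i .
$$

### 4.2 Choosing the probabilities $q_i$

In the variables $w=L_{\mathbf P}\,q$, this objective is linear.

**Lemma 2.** *If $\mathbf L\preceq\mathbf D(w)$, then the probabilities $q=w/\max_iw_i$ satisfy $c(\mathbf P)\le\sum_ic_iw_i$. Moreover,*
$$
\min_qc(\mathbf P)=\min\Big\{\sum_{i=1}^Bc_iw_i:\ \mathbf L\preceq\mathbf D(w)\Big\}. \tag{5}
$$

Semidefinite programs for sampling probabilities appear in other settings in Gower and Richtárik (2015) and Necoara et al. (2015). Here, two feasible points of (5) give Corollary 1 of Szlendak et al., with their choices of probabilities.

**Corollary 1.** *The optimal cost satisfies*
$$
\min_qc(\mathbf P)\le\min\bigg\{L,\ \Big(\sum_{i=1}^B\sqrt{L_ic_i}\Big)^2\bigg\}.
$$
*The first bound holds for $q_i\equiv1$, and the second for $q_i\propto\sqrt{L_i/c_i}$.*

## A Comparison with the proof by Szlendak et al.

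Nothing in this appendix is used in the proofs. Lemma numbers in the middle column refer to their paper.

| Result | Original proof | Present proof |
|---|---|---|
| Theorem 1 | Weighted gradient bound (Lemma 2), second-moment bound (Lemma 3), and Corollary A.1 of Gorbunov et al. | Iterate (4) |
| Theorem 2 | Lemmas 2 and 3, and a distance recursion with half the stepsize | Sum (4) |
| Theorem 3 | Spectral bound on $\mathbb E[\mathbf{CLC}]$ (Lemma 1), and descent in expectation | Sum (3) |

**The convex cases.** The original route first bounds $\mathbb E\|\mathbf Cg\|^2$ by $2L_{\mathbf P}(f(x)-f(x^*))$. One can avoid citing Gorbunov et al. by writing out the resulting recursion, with $\mu=0$ in the convex case:
$$
\mathbb E\|x^+-x^*\|^2\le(1-\gamma\mu)\|x-x^*\|^2-2\gamma(1-\gamma L_{\mathbf P})\big(f(x)-f(x^*)\big).
$$
This still requires the second-moment bound, and it gives no convex rate at $\gamma=1/L_{\mathbf P}$. Our proof keeps the second moment exact and uses it as the quadratic term of (2). The resulting inequality (4) contains neither $\mu$ nor $L_{\mathbf P}$.

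**The nonconvex case.** Both proofs telescope function values in the standard way. The saving is that $\mathbf{CPC}=\mathbf C$ replaces the spectral lemma.

This also avoids a gap. For $\mathbf M=\mathbb E[\mathbf{CLC}]$, the proof of their Lemma 1 passes directly from $\lambda_{\max}(\mathbf P^{1/2}\mathbf M\mathbf P^{1/2})\le\lambda_{\max}(\mathbf L)$ to $\lambda_{\max}(\mathbf M)\le L_{\mathbf P}$. That implication fails for general $\mathbf M\succeq0$, as the example $\mathbf L=\mathbf P=\operatorname{Diag}(1,\frac12)$, $\mathbf M=\mathbf P^{-1}$ shows. The claimed bound is nevertheless true: take expectations in $\mathbf{CLC}\preceq L_{\mathbf P}\mathbf{CPC}=L_{\mathbf P}\mathbf C$.

## B Proofs

### B.1 Proof of Lemma 1

Apply (2) with $z=x$ and $h=-\gamma\mathbf Cg$. Since $\mathbf{CPC}=\mathbf C$,
$$
f(x^+)\le f(x)-\gamma\,g^\top\mathbf Cg+\frac\gamma2\,g^\top\mathbf{CPC}g=f(x)-\frac\gamma2\,g^\top\mathbf Cg .
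$$
As $\mathbf C\succeq0$, this proves (3).

For (4), put $h=\gamma\mathbf P^{-1}g$. By (1), we have $\mathbb E\|\gamma\mathbf Cg\|^2=\|h\|_{\mathbf P}^2=\gamma\langle g,h\rangle$. Expanding the square gives
$$
\begin{aligned}
\|x-x^*\|^2-\mathbb E\|x^+-x^*\|^2
&=2\gamma\langle g,x-x^*\rangle-\|h\|_{\mathbf P}^2\\
&=2\gamma\langle g,x-(x^*+h)\rangle+\|h\|_{\mathbf P}^2\\
&\ge2\gamma\big(f(x)-f(x^*+h)\big)+2\gamma\big(f(x^*+h)-f(x^*)\big).
\end{aligned}
$$
The first term is bounded by convexity. The second is bounded by (2) at $z=x^*$, where the gradient vanishes. The two values $f(x^*+h)$ cancel, leaving (4). ∎

Since $\mathbf C^t$ is independent of $x^t$, the lemma applies to each step of SkGD conditionally on $x^t$.

### B.2 Proof of Theorem 1

Assumption 2 at $z=x^*$ gives $2(f(x)-f(x^*))\ge\mu\|x-x^*\|^2$. By (4), for every $x$,
$$
\mathbb E\|x^+-x^*\|^2\le(1-\gamma\mu)\|x-x^*\|^2 .
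$$
Taking any $x\ne x^*$ shows that $1-\gamma\mu\ge0$. The theorem follows by induction on $t$. ∎

### B.3 Proof of Theorem 2

Take expectations in (4) at $x=x^0,\dots,x^T$ and add. The distances telescope, so
$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\big[f(x^t)-f(x^*)\big]\le\frac{\|x^0-x^*\|^2}{2\gamma(T+1)} .
$$
The mean of $f(x^0),\dots,f(x^T)$ is at least $f(\bar x^T)$ by convexity, and at least $f(x^T)$ by (3). ∎

### B.4 Proof of Theorem 3

Take expectations in (3) at $x=x^0,\dots,x^T$, use $\mathbb E[\mathbf C]=\mathbf I$, and add:
$$
\frac\gamma2\sum_{t=0}^T\mathbb E\|\nabla f(x^t)\|^2\le f(x^0)-\mathbb Ef(x^{T+1})\le\delta^0 .
$$
Each of the $T+1$ summands is at least $\mathbb E\|\nabla f(\hat x^T)\|^2$. ∎

### B.5 Proof of Lemma 2

Suppose that $\mathbf L\preceq\mathbf D(w)$. Every $w_i$ is positive because $\mathbf L\succ0$. With $m=\max_iw_i$ and $q=w/m$, we have $\mathbf L\preceq m\mathbf P$. Hence $L_{\mathbf P}\le m$ and $c(\mathbf P)\le\sum_ic_iw_i$.

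Conversely, for any admissible $q$, the vector $w=L_{\mathbf P}\,q$ is feasible in (5) and has value $c(\mathbf P)$. The two infima therefore agree.

The feasible set in (5) is nonempty, closed and contained in the nonnegative orthant. Since all $c_i>0$, the infimum over $w$ is attained, and hence so is the infimum over $q$. ∎

### B.6 Proof of Corollary 1

The vector $w=(L,\dots,L)$ is feasible and has value $L$.

Next, put $s=\sum_j\sqrt{L_jc_j}$ and $w_i=s\sqrt{L_i/c_i}$. Then $\sum_ic_iw_i=s^2$ and $\sum_iL_i/w_i=1$. We check feasibility by proving a weighted form of Lemma 1 of Nesterov (2012). For a vector $h$ with blocks $h_1,\dots,h_B$, the triangle inequality and Cauchy–Schwarz give
$$
\|h\|_{\mathbf L}^2\le\Big(\sum_i\sqrt{L_i}\,\|h_i\|\Big)^2
\le\Big(\sum_i\frac{L_i}{w_i}\Big)\Big(\sum_iw_i\|h_i\|^2\Big)=\|h\|_{\mathbf D(w)}^2 .
$$
Applying Lemma 2 to these two vectors proves the corollary. ∎

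## C Discussion of the tightness of Lemma 1

For every sampling and every smoothness matrix, inequality (4) characterizes $L_{\mathbf P}$.

**Proposition 1.** *Fix a sampling, a nonzero matrix $\mathbf L\succeq0$, and $\gamma>0$. Inequality (4) holds at every point, for every convex $\mathbf L$-smooth function with a minimizer, if and only if $\gamma\le1/L_{\mathbf P}$.*

*Proof.* Sufficiency is Lemma 1. For necessity, take $f(x)=\frac12x^\top\mathbf Lx$ and $x^*=0$. Let $v$ be a unit eigenvector of $\mathbf P^{-1/2}\mathbf L\mathbf P^{-1/2}$ with eigenvalue $L_{\mathbf P}>0$, and put $x=\mathbf P^{-1/2}v$. Then $g=L_{\mathbf P}\mathbf P^{1/2}v$, so
$$
\langle g,x\rangle=2f(x)=L_{\mathbf P},\qquad g^\top\mathbf P^{-1}g=L_{\mathbf P}^2 .
$$
Inequality (4) becomes $2\gamma L_{\mathbf P}-\gamma^2L_{\mathbf P}^2\ge\gamma L_{\mathbf P}$, which forces $\gamma L_{\mathbf P}\le1$. ∎
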